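# On Estimating the Average Degree of a Directed Network from Its Out-Links

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A random walk on an undirected network can correct its own bias, because the bias is the degree. On a directed network with hidden in-links, the bias cannot be read off. We determine what this costs when the stationary distribution is within constant factors of uniform and the out-degrees have bounded relative variance.

Suppose the number of nodes $n$ is known, all stationary probabilities lie in $[a/n,b/n]$, and the relaxation time is at most $\tau$. Let $\delta_k=1/T_k\big(\frac{b+a}{b-a}\big)$, where $T_k$ is the $k$th Chebyshev polynomial. For fixed $k\ge2$ and $\delta_k<\epsilon<\delta_{k-1}$, a $(1\pm\epsilon)$-estimate of the average degree takes
$$\Theta\big(\tau^{(k+1)/(2k)}\,n^{1-1/k}\big)$$
queries, provided $\tau\le n^{2/(2k+1)}$ and the promised bounds on the relaxation time and the degree variance exceed suitable constants. The upper bound uses $k$ ordinary random walks. The lower bound holds for every adaptive crawler that sees complete out-link lists. For undirected networks under the same assumptions, $O(\tau\log n)$ queries suffice at every fixed accuracy.

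**Keywords:** Directed graphs; Crawling; Random walks; Average degree; Query complexity

## 1. INTRODUCTION

Many large networks can be examined only by crawling: one starts from a known node, downloads its links, and follows some of them. Dasgupta, Kumar, and Sarlós [8] showed that the average degree of an undirected network is well suited to this kind of access. Counting nodes or edges by collisions takes polynomially many samples, but the ratio of the two counts can be estimated from very few. They closed by asking whether random walks can also estimate in- and out-degrees in directed graphs.

The directed case includes the web, where a page lists its out-links and says nothing about its in-links. The undirected method depends on the fact that the stationary probability $\pi(v)$ is proportional to the degree of $v$. In a directed graph, $\pi(v)$ is determined by the paths leading *into* $v$, which the crawler cannot request.

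One obstacle is already understood. Much of a directed graph can have negligible stationary probability, and a crawler may then never find that part [13]. This leaves open the question for networks on which a walk mixes quickly and visits all nodes at comparable rates. Can the remaining bias be removed, and at what price?

**Our results.** We find the price up to a constant factor. Fix $0<a<1<b$. Call a simple, strongly connected digraph on $n$ nodes *$(\tau,\rho)$-admissible* if

(i) $a/n\le\pi(v)\le b/n$ for every node $v$;

(ii) its relaxation time (Section 3) is at most $\tau$;

(iii) its mean squared out-degree is at most $\rho\,d_{\rm avg}^2$.

Let $Q(n,\tau,\rho,\epsilon)$ be the number of queries needed to estimate $d_{\rm avg}$ within $1\pm\epsilon$, with probability $2/3$, on admissible graphs with at most $n$ nodes. The crawler is told the parameters and the exact number of nodes. Put
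$$\delta_k=1\Big/T_k\Big(\frac{b+a}{b-a}\Big),\qquad k=1,2,\dots$$

**Theorem 1.** *Fix $a,b$, an integer $k\ge2$, and $\epsilon$ with $\delta_k<\epsilon<\delta_{k-1}$. There are constants $\rho_0,\tau_0$ such that, for every fixed $\rho\ge\rho_0$ and all $\tau_0\le\tau\le n^{2/(2k+1)}$,*
$$Q(n,\tau,\rho,\epsilon)=\Theta\big(\tau^{(k+1)/(2k)}\,n^{1-1/k}\big).$$

The exponent of $n$ thus jumps at an explicit sequence of accuracies. For example, take $a=2/3$ and $b=4/3$, so that no node is visited more than twice as often as another. In the range of the theorem, we get the following.

| Relative error $\epsilon$ | Queries |
|---|---|
| between $1/17$ and $1/3$ | $\Theta(\tau^{3/4}n^{1/2})$ |
| between $1/99$ and $1/17$ | $\Theta(\tau^{2/3}n^{2/3})$ |
| between $1/577$ and $1/99$ | $\Theta(\tau^{5/8}n^{3/4})$ |

Any error above $\delta_1=(b-a)/(b+a)$ can be achieved with $O(\tau\log n)$ queries, by ignoring the bias and rescaling. Theorem 1 says that any error below $\delta_1$ costs $\Omega(\sqrt n)$ queries. For constant $\tau$ our hard graphs have bounded degree, so seeing neighbors of neighbors, or any fixed number of hops, does not change the exponent.

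On the positive side, every fixed accuracy is attainable with a polynomially small fraction of the network when $\tau=n^{o(1)}$. This remains true when only a polynomial upper bound on $n$ is known. For bounded out-degrees it also extends to the whole in-degree distribution (Section 5.4).

## 2. RELATED WORK

Three lines of work bear on ours: estimation in undirected graphs, crawling of directed graphs, and estimation of the support size of a distribution.

Feige [9] and Goldreich and Ron [10] estimate the average degree from uniformly random nodes; see [3] for recent results in richer models. For undirected crawling, Chierichetti and Haddadan [6] complemented [8] with lower bounds in terms of the mixing time. Like them, we hide the relevant nodes in pieces that are seldom entered. Ben-Hamou, Oliveira, and Peres [2] estimate the size of an undirected graph from intersections of walks, in $O(\tau^{3/4}\sqrt n)$ steps if the graph is regular. Our second-order statistic is a weighted form of theirs.

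For directed graphs, random walk methods were proposed in [11, 15, 18, 19]. Their guarantees are empirical or asymptotic, or rely on further access such as random jumps. Kanade, Mallmann-Trenn, and Verdugo [13] showed that rapid mixing alone does not allow the size of a digraph to be estimated with sublinearly many queries. Their examples have very uneven stationary distributions. In property testing, Czumaj, Peng, and Sohler [7] recover statistics of in-neighborhoods from out-links, and Peng and Wang [16] prove lower bounds of the form $n^{1-1/k}$. That model supplies uniformly random nodes and bounded degrees, so the average degree is easy there. We know of no earlier matching bounds for our problem.

Chebyshev estimators for support size are due to Wu and Yang [21]. Lower bounds from integer sequences with matching moments go back to Raskhodnikova, Ron, Shpilka, and Smith [17]; see also [20]. We use both ideas, and they account for the thresholds $\delta_k$. Those results concern independent samples. The additional work here is to control $k$-fold intersections of nonreversible walks with the optimal dependence on $\tau$, and to build graphs on which no adaptive crawler does better.

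## 3. PRELIMINARIES

Let $G=(V,E)$ be a strongly connected digraph without loops or parallel edges, with $n$ nodes and $m$ edges. Write $\Gamma(v)$ for the out-neighbors of $v$ and $\deg(v)=|\Gamma(v)|$. The average in-degree and the average out-degree both equal $d_{\rm avg}=m/n$.

A *crawler* starts with the name of an arbitrary seed node. It may query any node $v$ whose name it has seen, and it receives $\Gamma(v)$. Names are arbitrary.

Let $P$ be the transition matrix of the walk that follows a uniform out-link, and let $\pi$ be its stationary distribution. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$, and $|\cdot|$ for the Euclidean norm. With $L=I-P$,
$$\mathcal E(f):=\langle f,Lf\rangle=\frac12\sum_u\pi(u)e_f(u),\qquad e_f(u)=\frac1{\deg(u)}\sum_{w\in\Gamma(u)}(f(u)-f(w))^2 .$$

Following Chatterjee [5], the *relaxation time* is the norm of $L^{-1}$ on functions of $\pi$-mean zero. It is the usual relaxation time for undirected graphs, and it is at most a constant times the mixing time in general [5]. By Cauchy–Schwarz, it is at most $\tau$ whenever
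$$\mathrm{var}_\pi(f)\le\tau\,\mathcal E(f)\quad\text{for all }f.\tag{1}$$

We assume $\tau\ge1$ and set $K=b/a$. Implicit constants may depend on $a,b,k,\epsilon$. The falling factorial is written $(s)_j$.

**Lemma 2 (burn-in).** *In an admissible graph, a walk of $O(\tau\log(n/\eta))$ steps from any seed yields a node within total variation distance $\eta$ of $\pi$.*

*Proof.* Let $T=\lceil4\tau\rceil$ and $\bar P=\frac1T\sum_{t=0}^{T-1}P^t$. One step of $\bar P$ is a walk of uniformly random length less than $T$. For $f$ of mean zero, $\bar Pf=(I-P^T)L^{-1}f/T$, so $\|\bar Pf\|\le\|f\|/2$. Taking $f=1_S-\pi(S)$ gives $|\bar P^r(v,S)-\pi(S)|\le2^{-r}\sqrt{n/a}$. ∎

We also use Schur's inequality for the entrywise product of positive semidefinite matrices:
$$\|X\circ Y\|_{\rm op}\le\|X\|_{\rm op}\max_vY_{vv}.\tag{2}$$
It holds because $X\circ Y$ and $(\|X\|_{\rm op}I-X)\circ Y$ are both positive semidefinite.

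## 4. ESTIMATION FROM OUT-LINKS

Write $y(v)=n\pi(v)\in[a,b]$. One walk estimates $\sum_v\deg(v)y(v)$, and the intersections of $j$ independent walks estimate $\sum_v\deg(v)y(v)^j$. The quantity we want corresponds to $j=0$. We extrapolate to it with the polynomial
$$p(x)=1-\delta_kT_k\Big(\frac{a+b-2x}{b-a}\Big)=\sum_{j=1}^kp_jx^j .$$
It has no constant term, and $|p(x)-1|\le\delta_k$ on $[a,b]$.

> **Algorithm 1** Intersect$(G,n,k,q)$
>
> 1. For $i=1,\dots,k$ independently, burn in from the seed and then record $q$ consecutive nodes of the walk. Let $Y_i(v)$ be $n/q$ times the number of recorded visits to $v$.
> 2. For $j=1,\dots,k$, set $Z_j=\sum_v\deg(v)\,Y_1(v)\cdots Y_j(v)$.
> 3. Return $\hat d=\frac1n\sum_{j=1}^kp_jZ_j$.

Only visited nodes contribute to $Z_j$, so the last two steps need no further queries.

## 5. PROPERTIES OF THE ESTIMATOR

We analyze walks that start exactly from $\pi$. By Lemma 2, a burn-in of $O(\tau\log n)$ steps reproduces this up to an arbitrarily small constant failure probability.

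### 5.1 Bias

The vectors $Y_i$ are independent with mean $y$. Hence
$$E[\hat d]=\frac1n\sum_v\deg(v)\,p(y(v))\in[(1-\delta_k)d_{\rm avg},\,(1+\delta_k)d_{\rm avg}].\tag{3}$$

### 5.2 Covariance of the visit counts

Let $\mathbf C$ be the covariance matrix of $Y_1$. We will show that its norm is $O(\tau n/q)$, while its diagonal entries are only $O(\sqrt\tau\,n/q)$. The difference between these two bounds determines the exponent of $\tau$ in Theorem 1.

Put $\theta=1/\tau$ and $R=(\theta I+L)^{-1}$. For any $f$ and $g=Rf$,
$$\langle f,Rf\rangle=\theta\|g\|^2+\mathcal E(g).\tag{4}$$
In particular $\theta\|g\|^2\le\|f\|\|g\|$, and so $\langle f,Rf\rangle\le\tau\|f\|^2$. The next lemma uses the standard martingale decomposition of an additive functional (cf. [14]).

**Lemma 3.** *For a stationary walk $X_0,X_1,\dots$, any $q\ge\tau$, and any $f$,*
$$\mathrm{var}\Big(\frac1q\sum_{t=0}^{q-1}f(X_t)\Big)\le\frac{44}q\langle f,Rf\rangle .$$

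*Proof.* Centering $f$ lowers $\langle f,Rf\rangle$ by $\tau(E_\pi f)^2$, so we may assume that $f$ has mean zero. Let $\kappa=\langle f,Rf\rangle$, $g=Rf$, and $g^*=R^*f$. By (4) and its adjoint version, both $\|g\|^2$ and $\|g^*\|^2$ are at most $\tau\kappa$.

The function $\phi=L^{-1}f$ equals $g+\theta L^{-1}g$, so $\|\phi\|\le2\sqrt{\tau\kappa}$. Since $f=(\theta I+L^*)g^*$,
$$\langle f,\phi\rangle=\kappa+\theta\langle f,L^{-1}g\rangle=\kappa+\theta\langle g^*,\phi\rangle\le3\kappa .$$
Now write
$$\sum_{t<q}f(X_t)=\sum_{t<q}\big(\phi(X_{t+1})-P\phi(X_t)\big)+\phi(X_0)-\phi(X_q).$$
The summands on the right are martingale differences. Each has variance $\|\phi\|^2-\|\phi-f\|^2\le6\kappa$. The left side therefore has second moment at most $12q\kappa+8\|\phi\|^2\le44q\kappa$. ∎

To bound the diagonal, we show that a function cannot have a narrow peak at small energy. Inequalities of this kind underlie the return probability bounds for regular graphs and regular Eulerian digraphs [1, 4]. Our degrees are arbitrary, and a covering argument removes them from the bound.

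**Lemma 4.** *Let $g:V\to\mathbb R$ have maximum $M>0$ and minimum less than $M/2$. Let $s$ be the number of nodes with $g\ge M/4$. Then $\sum_ue_g(u)\ge M^2/(64s)$.*

*Proof.* Call $u$ *high* if $g(u)\ge M/2$. If some high $u$ has at least half of its out-neighbors below $M/4$, then $e_g(u)\ge M^2/32$ and we are done. Assume there is no such node.

For high $u$, let $I_u$ be the smallest closed interval containing the values of $g$ on $\{u\}\cup\Gamma(u)$. Some out-neighbor differs from $u$ by at least $|I_u|/2$, so $|I_u|^2\le4\deg(u)e_g(u)$.

For each $t\in[M/2,M]$, strong connectivity gives an edge leaving $\{g\ge t\}$. Thus the intervals cover $[M/2,M]$. Take a minimal subcover, indexed by $J$. No real number lies in three of its intervals, since one of the three would be contained in the union of the other two.

Each $I_u$ contains the values of at least $\deg(u)/2$ distinct nodes with $g\ge M/4$. Therefore $\sum_{u\in J}\deg(u)\le4s$, and
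$$\frac{M^2}4\le\Big(\sum_{u\in J}|I_u|\Big)^2\le\sum_{u\in J}\deg(u)\cdot\sum_{u\in J}\frac{|I_u|^2}{\deg(u)}\le16s\sum_ue_g(u).\qquad∎$$

**Lemma 5.** *In an admissible graph, if $q\ge\tau$, then $\|\mathbf C\|_{\rm op}=O(\tau n/q)$. If also $\tau\le n^2$, then $\mathbf C_{vv}=O(\sqrt\tau\,n/q)$ for every $v$.*

*Proof.* Lemma 3 gives $f^{\mathsf T}\mathbf Cf\le44n^2\tau\|f\|^2/q\le44b\,\tau n|f|^2/q$, which is the first claim.

For the second, let $g=R1_v$ and $M=\max g$. Then $\langle1_v,R1_v\rangle=\pi(v)g(v)\le bM/n$, so by Lemma 3 it suffices to show $M=O(\sqrt\tau)$. From (4) we have $M>0$ and
$$\sum_ug(u)^2\le K\tau M,\qquad\sum_ue_g(u)\le2KM .$$
If $g\ge M/2$ everywhere, the first inequality gives $M\le4K\tau/n\le4K\sqrt\tau$. Otherwise Lemma 4 applies with $s\le16K\tau/M$, and gives $M^2\le64s\cdot2KM\le2048K^2\tau$. ∎

### 5.3 Query complexity of Intersect

**Theorem 6.** *Fix $k\ge1$ and $\epsilon>\delta_k$. On $(\tau,\rho)$-admissible graphs with $n$ known, $d_{\rm avg}$ can be estimated within $1\pm\epsilon$, with probability $2/3$, using*
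$$O\big(\rho^{1/k}\tau^{(k+1)/(2k)}n^{1-1/k}+\tau\log n\big)$$
*queries.*

*Proof.* Put $z=\rho\sqrt\tau/n$, so that the first term is $n\sqrt\tau\,z^{1/k}$. If $z>1$, we can afford to query the whole graph. Otherwise run Intersect with $q=\lceil\Lambda n\sqrt\tau\,z^{1/k}\rceil$ for a large constant $\Lambda$. Since $\rho\ge1$, we have $\tau\le n^2$ and $q\ge\tau$.

By independence of the walks,
$$E[Z_j^2]=\sum_{u,v}\deg(u)\deg(v)\big(y(u)y(v)+\mathbf C_{uv}\big)^j .$$
Let $f_i(v)=\deg(v)y(v)^{j-i}$, and let $\mathbf C^{\circ i}$ be the $i$th entrywise power of $\mathbf C$. Expanding gives
$$\mathrm{var}(Z_j)=\sum_{i=1}^j\binom ji f_i^{\mathsf T}\mathbf C^{\circ i}f_i .$$
Admissibility gives $|f_i|^2=O(\rho m^2/n)$. By (2) and Lemma 5,
$$\|\mathbf C^{\circ i}\|_{\rm op}=O\big(\sqrt\tau\,(n\sqrt\tau/q)^i\big)=O\big(\sqrt\tau\,z^{-i/k}/\Lambda\big).$$
Hence $\mathrm{var}(Z_j)=O\big(m^2\sum_{i\le j}z^{1-i/k}/\Lambda\big)=O(m^2/\Lambda)$, and $\mathrm{var}(\hat d)=O(d_{\rm avg}^2/\Lambda)$.

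For large $\Lambda$, Chebyshev's inequality puts $\hat d$ within $(\epsilon-\delta_k)d_{\rm avg}$ of its mean with probability $0.95$. Now apply (3). ∎

### 5.4 Unknown size and in-degrees

The same method gives two further results. We do not claim that their exponents are optimal.

**Corollary 7.** *Fix $\rho$ and $0<\epsilon<1/2$. Suppose $G$ is $(\tau,\rho)$-admissible and the crawler is given only an upper bound $\bar n\ge n$. For some $k=O_{a,b}(\log(1/\epsilon))$, with probability $2/3$ it can obtain a $(1\pm\epsilon)$-estimate of $d_{\rm avg}$ within $O(\tau n^{1-1/k}+\tau\sqrt n\log\bar n)$ queries.*

*Proof.* Draw independent samples using Lemma 2, with $\eta=1/(100\bar n^2)$, until a node repeats. Suppose this happens at draw $t$. By (i) and the birthday bound, there is a constant $C=C(a,b)$ such that $\hat n=t^2$ lies in $[n/C,Cn]$ with probability $0.9$. In that case $\hat n\pi(v)\in[a/C,bC]$ for all $v$.

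Build $p$ for this wider interval, with $k$ large enough that $|p-1|\le\epsilon/6$ there. Use $\hat n$ in place of $n$ in the definition of $Y_i$, and take $q=\lceil\Lambda\tau\hat n^{1-1/k}\rceil$. The preceding variance calculation, now using only $\|\mathbf C^{\circ i}\|_{\rm op}\le\|\mathbf C\|_{\rm op}^i$, shows that $\sum_jp_jZ_j$ is within $1\pm\epsilon/3$ of $m$ with probability $0.95$. Replacing $\deg(v)$ by $1$ estimates $n$ in the same way. Return the ratio. ∎

**Theorem 8.** *Fix $\Delta$ and $0<\epsilon<1/2$. Suppose $G$ satisfies (i) and (ii), its out-degrees are at most $\Delta$, and $n$ is known. For some $r=O_{a,b,\Delta}(\log(1/\epsilon))$, the in-degree distribution can be estimated within total variation distance $\epsilon$, with probability $2/3$, using $O(\tau n^{1-1/r})$ queries.*

*Proof.* Every edge carries stationary flow at least $a/(n\Delta)$, so all in-degrees lie between $1$ and $D=\lfloor K\Delta\rfloor$. Let $n_i$ be the number of nodes of in-degree $i$, and let $F_j=\sum_i(i)_jn_i$ for $1\le j\le D$. This linear system is triangular and invertible. It therefore suffices to estimate each $F_j$ within $\epsilon'n$, for some $\epsilon'=\Omega_D(\epsilon)$.

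The number $F_j$ counts tuples $(u_1,\dots,u_j,v)$ in which the $u_t$ are distinct in-neighbors of $v$. Run $D$ independent batches of $k\ge2$ walks of length $q$. From batch $t$, form $W_t(u)=\sum_ip_iY_1(u)\cdots Y_i(u)$. Estimate $F_j$ by summing $\prod_{t\le j}W_t(u_t)$ over these tuples. The sum is computable because $W_t$ vanishes on unvisited nodes. Its bias is at most $((1+\delta_k)^D-1)D^Dn$, which is below $\epsilon'n/2$ for some $k=O_{a,b,\Delta}(\log(1/\epsilon))$.

Let $r=Dk$. The estimate is a linear combination of $O(1)$ multilinear forms, each in at most $r$ independent copies of $Y_1$. Each form sums over $O(n)$ tuples, and every node occurs in $O(1)$ of them. Write each vector as $y$ plus its centered part, and expand. A term with $i\ge1$ centered factors has a coefficient tensor of squared Euclidean norm $O(n)$, so its second moment is $O(n)\|\mathbf C\|_{\rm op}^i$. For $q=\lceil\Lambda\tau n^{1-1/r}\rceil$, Lemma 5 bounds this by $O(n^2/\Lambda)$. Chebyshev's inequality completes the proof. ∎

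## 6. A MATCHING LOWER BOUND

**Theorem 9.** *Fix $k\ge2$ and $0<\epsilon<\delta_{k-1}$. There are constants $\rho_0,\tau_0$ such that, for all $\tau_0\le\tau\le n^{2/(2k+1)}$,*
$$Q(n,\tau,\rho_0,\epsilon)=\Omega\big(\tau^{(k+1)/(2k)}n^{1-1/k}\big).$$
*The hard graphs satisfy (1) and have in- and out-degrees $O(\sqrt\tau)$.*

We place most of the edges in about $n/\sqrt\tau$ *blocks*, each entered through a constant number of *gates*. Finding a gate will cost about $\tau$ queries. A block will reveal nothing about the average degree until $k$ of its gates have been found. This first happens after about $(n/\sqrt\tau)^{1-1/k}$ gates have been found in total.

### 6.1 Two partitions that look alike

The first lemma is a moment-matching construction in the manner of [17, 21].

**Lemma 10.** *There are positive integers $c,\ell$ and multisets $S_+,S_-$ of integers in $(ac,bc)$, each with sum $\ell$, such that:*

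*(a) $(1-\epsilon)|S_+|>(1+\epsilon)|S_-|$.*

*(b) Let $\Pi_\pm$ be a uniformly random partition of $\{1,\dots,\ell\}$ with class sizes $S_\pm$. On any set $J$ of at most $k-1$ elements, $\Pi_+$ and $\Pi_-$ induce identically distributed partitions.*

*Proof.* The polynomial $T_{k-1}\big(\frac{a+b-2x}{b-a}\big)$ takes the values $1,-1,1,\dots$ at points $a=x_1<\dots<x_k=b$. Let $w_i=\prod_{j\ne i}x_j/(x_j-x_i)$. By Lagrange interpolation, $\sum_iw_iF(x_i)=F(0)$ for every polynomial $F$ of degree less than $k$. The sign of $w_i$ is $(-1)^{i-1}$, so
$$\sum_i|w_i|=1/\delta_{k-1}<1/\epsilon.$$

Move the $x_i$ to nearby distinct rationals in $(a,b)$ and recompute the $w_i$, keeping $\sum_i|w_i|<1/\epsilon$. Let $c$ and $c'$ be common denominators of the $x_i$ and of the $w_i$, respectively. Put $c'|w_i|$ copies of $cx_i$ into $S_+$ or $S_-$ according to the sign of $w_i$.

Since $\sum_iw_ix_i^t=0$ for $1\le t<k$, the two multisets have equal power sums of these orders. Let $\ell$ be their common sum. Since $\sum_iw_i=1$,
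$$\frac{|S_+|-|S_-|}{|S_+|+|S_-|}=\frac1{\sum_i|w_i|}>\epsilon,$$
which is (a).

For (b), if the class sizes are $s_1,s_2,\dots$, the induced partition equals $\{J_1,\dots,J_r\}$ with probability
$$\frac1{(\ell)_{|J|}}\sum_{i_1,\dots,i_r\text{ distinct}}\ \prod_{t=1}^r(s_{i_t})_{|J_t|}.$$
Inclusion–exclusion over coincidences among the indices expresses this as a fixed polynomial in sums $\sum_iF(s_i)$, where $F(0)=0$ and $\deg F\le|J|$. These sums agree for $S_+$ and $S_-$. ∎

### 6.2 The graphs

Choose a large constant $A$ that is a perfect square, and then a large constant $h_0$. Let $h\ge h_0$ be an integer, let $B$ be a positive multiple of $h$, and put $N=A^{3/2}hB$. We define random graphs $G_+$ and $G_-$. All random choices are independent.

**Chambers.** An *$(H,e)$-chamber* is a complete digraph on $H$ nodes. One node is its *entry*, which receives all edges from outside. Another $e$ nodes are its *exits*, and each has one additional edge that leaves the chamber.

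**Blocks.** There are $B$ blocks. Each has $2\ell$ numbered *gates*, which are $(h,1)$-chambers, and one *collector*, which is an $(h,2\ell)$-chamber. In $G_\pm$, the first $\ell$ gates of each block are partitioned by a copy of $\Pi_\pm$, and the last $\ell$ by a copy of $\Pi_\mp$. Every class receives a *unit*:

- A class of the first partition receives a *heavy* unit, which is one $(Ah,Ac)$-chamber.
- A class of the second receives a *light* unit, which is a series of $A$ $(h,c)$-chambers. The exits of each chamber point to the entry of the next.

The exit of a gate points to the entry of its class's unit. The final exits of every unit point to the entry of the collector. Heavy and light units both have $Ah$ nodes, so $G_+$ and $G_-$ have the same number of nodes.

**The core.** The core consists of two sets $U,W$ of $N$ nodes each. Fix a simple 3-regular bipartite expander between them [12], and direct its edges from $W$ to $U$. The property we use is that, for an absolute constant $C_0$ and any $f$ with average $\mu$ on the core,
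$$\sum_{v\in U\cup W}(f(v)-\mu)^2\le C_0\sum_{\text{expander edges }(w,u)}(f(w)-f(u))^2.\tag{5}$$

Split $W$ into $h$ *colors* of $N/h$ nodes. Give each node of $W$ exactly $h$ *slots*, so that each color has $N$ slots. In each color, *mark* $2\ell B/h$ nodes, and declare one slot of each marked node *special*. Match the $2\ell B$ special slots to the $2\ell B$ gates uniformly at random.

For each color, choose a uniformly random bijection from $U$ to its slots. If $u$ is assigned an ordinary slot, add an edge from $u$ to the owner of the slot. If the slot is special, add an edge from $u$ to the entry of the matched gate instead. Finally, connect the $2\ell B$ collector exits to the marked nodes by a fixed bijection. The resulting graph is simple.

**Lemma 11.** *Every outcome of $G_\pm$ has $\Theta(hB)$ nodes and degrees $O(h)$. It is $(C_1h^2,\rho_0)$-admissible and satisfies (1) with $\tau=C_1h^2$, for constants $C_1,\rho_0$. Its number of edges $m_\pm$ depends only on the sign, and $(1-\epsilon)m_+>(1+\epsilon)m_-$.*

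*Proof.* In expressions $O(A^{-1/2})$ below, the constants do not depend on $A$. Let $n'$ be the number of nodes.

*Counts.* The core has $2A^{3/2}hB$ nodes, and each block has $h(2\ell+1+A|S_+|+A|S_-|)$ nodes. So the blocks contain an $O(A^{-1/2})$ fraction of the nodes.

A heavy unit has $Ah(Ah-1)+Ac$ out-edges, every other chamber has at most $h^2$, and the core has $N(h+3)$. Therefore
$$m_\pm=A^2h^2B\,\big(|S_\pm|+O(A^{-1/2})\big).$$
For large $A$, Lemma 10(a) gives the claimed separation. The maximum out-degree is $Ah$, so (iii) holds with $\rho_0=6\sqrt A\ge Ahn'/m_\pm$. In-degrees are $O(h)$ by construction.

*Stationary distribution.* We give positive node weights that are preserved when each node divides its weight equally among its out-edges.

Suppose an $(H,e)$-chamber receives total flow $I$ from outside, and put $Z=(H+1)I/e$. Assign to each out-edge of a node $v$ in the chamber the flow
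$$z(v)=\begin{cases}Z/(H+1)&\text{if $v$ is an exit,}\\(Z+I)/H&\text{if $v$ is the entry,}\\Z/H&\text{otherwise.}\end{cases}$$
Then $\sum_vz(v)=Z$. So $v$ receives $Z-z(v)$, plus $I$ if it is the entry, and in all three cases this equals $\deg(v)z(v)$. Each edge leaving the chamber carries $I/e$, and every node weight is within a factor $1\pm e/H$ of $HI/e$.

Give all core nodes weight $1$. Each gate then receives $1/h$, the unit of a class of size $s$ receives $s/h$, and each collector receives $2\ell/h$. Every collector exit carries $1/h$, which exactly replaces the flow that a marked node loses at its special slot. Thus the weights are preserved at every node. The graph is weakly connected and carries a positive circulation, so it is strongly connected, and $\pi$ is proportional to the weights.

The weights are $1\pm2\ell/h$ in gates and collectors, and $(s/c)(1\pm c/h)$ in units. Their average over all nodes is $1+O(A^{-1/2})$. The number $1$ and the finitely many values $s/c$ lie strictly inside $(a,b)$. Hence (i) holds once $A$ and $h_0$ are large.

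*Relaxation time.* From here on, constants may depend on $A$. Let $f$ have average $\mu$ on the core. For each block $\beta$, choose a marked node $w_\beta$ fed by its collector. These nodes are distinct.

Every node of $\beta$ reaches $w_\beta$ by a path of at most $2(A+2)$ edges with tails in $\beta$. Since $\beta$ has $O(h)$ nodes, Cauchy–Schwarz gives
$$\sum_{v\in\beta}(f(v)-\mu)^2\le O(h)\Big((f(w_\beta)-\mu)^2+\sum_{(u,v)\in E,\ u\in\beta}(f(u)-f(v))^2\Big).$$
Summing over the blocks and using (5),
$$\sum_{v\in V}(f(v)-\mu)^2\le O(h)\sum_{(u,v)\in E}(f(u)-f(v))^2 .$$
Every node has stationary probability at most $b/n'$, and every edge has stationary flow at least $a/(Ahn')$. Hence $\mathrm{var}_\pi(f)\le C_1h^2\mathcal E(f)$. ∎

### 6.3 What a crawler can learn

Give the nodes uniformly random distinct names, sort the out-lists by name, and take the seed in $U$. A name seen for the first time is then uniform among the unused names, so names convey only equality of nodes.

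It is convenient to analyze a more powerful crawler. It knows the fixed parts of the construction, and it recognizes the nodes of $U$, the marked nodes, and the nodes of the collectors. It has two moves.

1. *Query a node of $U$.* It receives the $h$ out-neighbors, listed by color. A node that it does not yet recognize appears as a token. Equal nodes get equal tokens, and tokens are numbered in order of first appearance.
2. *Open a token.* If the token is a node of $W$, the crawler learns which one. If it is the entry of a gate, we say that the gate is *found*. The crawler then learns the block, the number of the gate, and which previously found gates lie in the same class.

An ordinary crawler making $q$ queries can be simulated with at most $q$ moves. The identity of a node of $W$ determines its out-list. A gate can be reached only through its entry, and a unit only through one of its gates. Once a gate is found, the information supplied determines everything reachable from it inside the block, up to names that the simulator can invent.

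**Lemma 12.** *If $q\le\min\{B,\ h^2B^{1-1/k}/60\}$, then the transcripts of $q$ moves on $G_+$ and on $G_-$ have total variation distance at most $1/9$.*

*Proof.* Fix the crawler's coins.

*Gates are hard to find.* Suppose the crawler opens a new token of color $j$. If the token has appeared in the lists of two different nodes of $U$, it is not a gate. Otherwise let $u$ be the one node whose list contains it.

Condition on the transcript so far, the partitions, the matching of special slots to gates, and the slots of all queried node–color pairs other than $(u,j)$. The slot of $(u,j)$ is then uniform among the slots consistent with the transcript. These include every slot of every unmarked node of color $j$ that owns none of the conditioned slots. For large $A$, there are at least $N-2\ell B-qh\ge N/2$ such slots.

Only $2\ell B/h$ slots of color $j$ are special. So the token is a gate with probability at most $4\ell B/(hN)\le1/h^2$. By Markov's inequality, more than $t=\lfloor B^{1-1/k}/3\rfloor$ gates are found with probability at most $1/20$.

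*The found gates are scattered.* The transcript depends on the matching of special slots to gates only through the slots already opened. Each newly found gate is therefore uniform among those not yet found. The found gates thus form a prefix of a uniformly random ordering of all gates.

Any $k$ specified positions in this ordering fall in one block with probability at most $B^{1-k}$. So the first $t$ positions include $k$ gates of one block with probability at most $\binom tkB^{1-k}\le1/18$.

*Scattered gates reveal nothing.* Call a transcript *good* if at most $k-1$ gates are found in each block. For either sign, the transcript is good with probability at least $1-1/20-1/18>8/9$.

The event that a particular transcript occurs is the intersection of independent events. One concerns the random bijections of the core, including the matching to gates, and its probability does not depend on the sign. Each of the others specifies the partition induced on the found gates in one half of one block. For a good transcript, Lemma 10(b) shows that these probabilities do not depend on the sign either. Thus every good transcript is equally likely under $G_+$ and $G_-$. ∎

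*Proof of Theorem 9.* Let $h=\lfloor\sqrt{\tau/C_1}\rfloor$, and let $B$ be the largest multiple of $h$ for which the graphs have at most $n$ nodes. If $\tau_0$ is large, then $h\ge h_0$ and $B=\Theta(n/h)$.

By Lemma 11, both graphs are admissible, they have the same number of nodes, and their ranges of acceptable answers are disjoint. A correct crawler therefore makes the two transcript distributions differ by at least $1/3$. By Lemma 12, it uses $\Omega(\min\{B,h^2B^{1-1/k}\})$ queries.

The assumption $\tau\le n^{2/(2k+1)}$ gives $h^2=O(B^{1/k})$. The minimum is therefore of order $\tau(n/\sqrt\tau)^{1-1/k}=\tau^{(k+1)/(2k)}n^{1-1/k}$. ∎

*Proof of Theorem 1.* Combine Theorems 6 and 9. In the stated range, the term $\tau\log n$ is dominated by the main term. ∎

The lower bound also shows that a guarantee of visiting every node often enough is of little use by itself.

**Corollary 13.** *For every $C>1$ and $\gamma>0$, approximating $d_{\rm avg}$ within a factor $C$ requires $\Omega(n^{1-\gamma})$ queries. This holds even when $n$ is known, $\pi(v)\ge0.99/n$ for all $v$, and the degrees and the relaxation time are bounded by constants depending on $C$ and $\gamma$.*

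*Proof.* After rescaling, a factor-$C$ approximation is a $(1\pm\epsilon)$-estimate with $\epsilon=(C^2-1)/(C^2+1)$. Take $a=0.99$ and an integer $k\ge\max\{2,1/\gamma\}$. As $b\to\infty$ we have $\delta_{k-1}\to1$, so some $b$ gives $\epsilon<\delta_{k-1}$. Apply Theorem 9 with $\tau=\tau_0$. ∎

## 7. CONCLUSIONS

We studied the estimation of the average degree from out-links alone, in directed networks with nearly uniform stationary distribution and bounded relative degree variance. Random walks can reach any fixed accuracy, but the cost rises through the exponents $1/2,2/3,3/4,\dots$ at explicit thresholds. Within the range of Theorem 1, no crawler improves on $k$ independent walks by more than a constant factor.

Our bounds leave open the complexity exactly at the thresholds $\epsilon=\delta_k$, the range $\tau>n^{2/(2k+1)}$, and the sharp dependence on $\tau$ when the degrees are bounded by a constant. It would also be useful to locate the exact thresholds when $n$ is unknown.
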